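\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\Poi}{\mathsf{Poi}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{A Short Proof of a Capacity Upper Bound for the Discrete-Time Poisson Channel with Dark Current}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the upper bound of Cheraghchi and Ribeiro on the capacity of the discrete-time Poisson channel, for every average-power constraint and every constant dark current.
The original proof passes through the digamma distribution and relies on a special-function identity and a sharp estimate of a normalizing factor.
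We apply duality directly to a negative binomial distribution with a modified mass at zero.
The bound then follows from one convexity argument, based on the midpoint inequality for $1/x$ and Stirling's formula.
\end{abstract}

\section{Introduction}\label{sec:intro}

The discrete-time Poisson (DTP) channel is a basic model of photon counting~\cite{Sha90}.
It is memoryless and has one parameter, the \emph{dark current} $\lambda\geq 0$.
An input $x\geq 0$ produces a count $Y_x$ with distribution $\Poi_{\lambda+x}$, where
\begin{equation*}
    \Poi_z(y)=e^{-z}\frac{z^y}{y!},\quad y=0,1,2,\dots
\end{equation*}
Under an average-power constraint $\mu\geq 0$, the capacity of the channel is
\begin{equation*}
    C(\lambda,\mu)=\sup_{X\geq 0:\ \E[X]\leq\mu}I(X;Y_X).
\end{equation*}
No formula for this quantity is known.
Cheraghchi and Ribeiro~\cite{CR20} bounded it from above, for all $\lambda$ and $\mu$, by an explicit expression in which the only non-elementary function is the exponential integral.
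Their bound also applies under an additional peak-power constraint, which can only reduce the capacity.

\paragraph{Our contributions.}
We give a simpler proof of this bound for all $\lambda,\mu\geq 0$, with the same constants.
The bound is the value of the standard duality argument at a modified negative binomial distribution, so it suffices to show that the slack $\Delta(z)$ in the dual constraint is non-negative for $z\geq\lambda$.
The main observation is that $\Delta+\Delta'$ does not depend on the modified mass, is convex, and vanishes at infinity.
The proof does not use the digamma function or any bound on the exponential integral, and it assumes no result from~\cite{CR20} or its predecessors.

\subsection{Previous work}\label{sec:prev}

\paragraph{Capacity upper bounds.}
For fixed $\lambda$, the capacity is asymptotic to $\frac12\ln\mu$ as $\mu\to\infty$~\cite{Mar07,LM09}.
For fixed $\lambda>0$, it has order $\mu\ln\ln(1/\mu)$ as $\mu\to0$~\cite{LSVW11}.
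These converses, like the ones below, come from duality (see~\cite{LM03}), which turns a test distribution on the output alphabet into a capacity bound.

For $\lambda=0$, Martinez~\cite{Mar07} took a negative binomial test distribution and adjusted its mass at zero.
He arrived at the bound
\begin{equation}\label{eq:martinez}
    C(0,\mu)\leq\left(\mu+\frac12\right)\ln\left(\mu+\frac12\right)-\mu\ln\mu-\frac12+\ln\left(1+\frac{\sqrt{2e}-1}{\sqrt{1+2\mu}}\right),
\end{equation}
but, as reported in~\cite{LM09,CR19a}, one step was checked only numerically.
Cheraghchi and Ribeiro~\cite{CR19a} proved and improved~\eqref{eq:martinez} by switching to the \emph{digamma distribution} of Cheraghchi~\cite{Che19}.
In~\cite{CR20} they treated positive dark current by letting the mass of the digamma distribution at zero depend on $\lambda$.
This is the only earlier proof of Theorem~\ref{thm:UB} that we know of.

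We return to the test distribution of Martinez and give it the mass at zero found in~\cite{CR20}.
Thus, neither the distribution nor the value of this mass is ours. The new part is the direct verification of the dual constraint.

\paragraph{Other results on Poisson expectations.}
Adell, Lekuona, and Yu~\cite{ALY10} estimated the Poisson entropy by differentiating with respect to the mean, integrating back from infinity, and expanding $x\ln x$ in central moments.
We use the same devices.
The midpoint inequality~\eqref{eq:midpoint} is classical, and was used by Li~\cite{Li23} to study $\E[\ln(N+1/2)]$ for Poisson $N$ in a prediction problem.

\subsection{Notation}
Logarithms are natural, capacity is in nats, and $\KL$ is the Kullback-Leibler divergence.
We write $N$ for a random variable with distribution $\Poi_z$, so that expectations involving $N$ are functions of $z$.
The exponential integral is $E_1(z)=\int_1^\infty e^{-zs}\,ds/s$, and $\gamma$ is the Euler-Mascheroni constant.
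We set $0\ln0=0$ and $0E_1(0)=0$.

\subsection{Organization}
Section~\ref{sec:main} states the bound and contains its complete proof.
Section~\ref{sec:comp} compares this proof with the original one.

\section{The main result}\label{sec:main}

We prove the following theorem, which is Theorem~1 of~\cite{CR20} together with its version for a free parameter $q$, also obtained there.

\begin{thm}\label{thm:UB}
Let $\lambda,\mu\geq0$ and $\delta_\lambda=\exp(-\lambda e^\lambda E_1(\lambda))$. Then
\begin{equation}\label{eq:UB}
    C(\lambda,\mu)\leq\ln\left(\delta_\lambda+\frac{1}{\sqrt{2e}}\left(\frac{1}{\sqrt{1-q}}-1\right)\right)-(\mu+\lambda)\ln q
\end{equation}
for every $q\in(0,1)$. In particular, \eqref{eq:UB} holds with $q$ equal to
\begin{equation*}
    q_{\lambda,\mu}=1-\frac{1}{1+e^{1+\gamma}(\mu+\lambda)+\frac{2-e^{1+\gamma}}{1+\mu+\lambda}(\mu+\lambda)^2}.
\end{equation*}
\end{thm}

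We begin with the standard duality bound~\cite{LM03,Che19}.

\begin{lem}\label{lem:duality}
Let $Q$ be a distribution on the non-negative integers, and let $a\geq0$ and $b\in\mathbb{R}$.
If $\KL(\Poi_z\|Q)\leq az+b$ for all $z\geq\lambda$, then $C(\lambda,\mu)\leq a(\mu+\lambda)+b$.
\end{lem}
\begin{proof}
For any input $X\geq0$ with $\E[X]\leq\mu$, the chain rule for divergence gives
\begin{equation*}
    I(X;Y_X)\leq I(X;Y_X)+\KL(Y_X\|Q)=\E[\KL(\Poi_{\lambda+X}\|Q)]\leq a(\mu+\lambda)+b.\qedhere
\end{equation*}
\end{proof}

\subsection{The modified negative binomial distribution}

Fix $\delta>0$ and $q\in(0,1)$. Our test distribution is $Q(y)=w_yq^y/W$, where
\begin{equation*}
    w_0=\delta,\qquad w_y=\frac{1}{\sqrt{2e}}\binom{2y}{y}4^{-y}\quad(y\geq1).
\end{equation*}
By the binomial series, the normalizing factor is exactly
\begin{equation}\label{eq:W}
    W=\delta+\frac{1}{\sqrt{2e}}\left(\frac{1}{\sqrt{1-q}}-1\right).
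\end{equation}
Put $\ell_y=\ln(y!\,w_y)$. Since $\ln(\Poi_z(y)/Q(y))=\ln W-y\ln q+y\ln z-z-\ell_y$, we have
\begin{equation}\label{eq:KL}
    \KL(\Poi_z\|Q)=\ln W-z\ln q-\Delta(z),\qquad\text{where}\quad\Delta(z)=\E[\ell_N]-z\ln z+z.
\end{equation}
Following~\cite{CR20}, we call $\Delta$ the \emph{KL-gap}. It is continuous on $[0,\infty)$, and $\Delta(0)=\ln\delta$.

We need two facts about $\ell_y$. For $y\geq1$,
\begin{equation}\label{eq:ell}
    \ell_{y+1}-\ell_y=\ln(y+1/2)\qquad\text{and}\qquad\ell_y=y\ln y-y-\frac12+\eps_y,\quad\text{with }\eps_y\to0\text{ as }y\to\infty.
\end{equation}
The first is immediate from the definition.
The second follows from Stirling's formula, which gives $(2y)!/(4^yy!)\sim\sqrt2\,(y/e)^y$.

\subsection{The KL-gap}

We compare $e^z\Delta(z)$ with the function $J(z)=ze^zE_1(z)$.
Substituting $s=1+t/z$ in the definition of $E_1$ gives
\begin{equation}\label{eq:J}
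    J(z)=\int_0^\infty\frac{z}{z+t}\,e^{-t}\,dt.
\end{equation}
Hence $J$ is continuous and increasing on $[0,\infty)$, with $J(0)=0$.

\begin{lem}\label{lem:gap}
For every $\delta>0$, the function $e^z\Delta(z)-J(z)$ is strictly increasing on $[0,\infty)$.
In particular, $e^z\Delta(z)\geq\ln\delta+J(z)$ for all $z\geq0$.
\end{lem}
\begin{proof}
Let $z>0$. For any $f$ of polynomial growth, termwise differentiation gives $\frac{d}{dz}\E[f(N)]=\E[f(N+1)-f(N)]$.
By this rule and~\eqref{eq:J}, the derivative of $e^z\Delta(z)-J(z)$ is $e^z(\phi(z)-K(z))$, where
\begin{align*}
    \phi(z)&=\Delta(z)+\Delta'(z)=\E[\ell_{N+1}]-(z+1)\ln z+z,\\
    K(z)&=e^{-z}J'(z)=\int_z^\infty(s-z)\frac{e^{-s}}{s^2}\,ds.
\end{align*}
We show that $\phi-K$ is strictly convex on $(0,\infty)$ and tends to $0$ at infinity.
Such a function is positive, so this proves the lemma.

\emph{Convexity.} Since $1/x$ is strictly convex, for $m\geq1$ we have
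\begin{equation}\label{eq:midpoint}
    \ln\frac{m+1/2}{m-1/2}=\int_{m-1/2}^{m+1/2}\frac{dx}{x}>\frac1m.
\end{equation}
Also, $\E[1/(N+2)]=\int_0^1\E[s^{N+1}]\,ds=\int_0^1se^{-z(1-s)}\,ds=1/z-1/z^2+e^{-z}/z^2$.
Differentiating $\phi$ twice and using the first part of~\eqref{eq:ell}, we obtain
\begin{equation*}
    \phi''(z)=\E\left[\ln\frac{N+5/2}{N+3/2}\right]-\frac1z+\frac1{z^2}
    >\E\left[\frac1{N+2}\right]-\frac1z+\frac1{z^2}=\frac{e^{-z}}{z^2}=K''(z).
\end{equation*}

\emph{The limit.} Clearly $K(z)\to0$ as $z\to\infty$.
With $V=(N+1)/z$ and $h(v)=v\ln v-v+1$, the second part of~\eqref{eq:ell} gives
\begin{equation*}
    \phi(z)=z\,\E[h(V)]-\frac12+\E[\eps_{N+1}].
\end{equation*}
The last term tends to $0$, because $\eps_y\to0$ and $N\to\infty$ in probability.
Moreover, $h(v)=\frac12(v-1)^2+O(|v-1|^3)$ uniformly in $v>0$, by Taylor's theorem near $v=1$ and by $0\leq h(v)\leq(v-1)^2$ elsewhere.
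As $N$ has variance $z$ and fourth central moment $3z^2+z$, we have $\E[(V-1)^2]=(z+1)/z^2$ and $\E[|V-1|^3]=O(z^{-3/2})$.
Therefore $z\,\E[h(V)]\to1/2$, and $\phi(z)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:UB}}

Take $\delta=\delta_\lambda=e^{-J(\lambda)}$. For $z\geq\lambda$, Lemma~\ref{lem:gap} gives
\begin{equation*}
    e^z\Delta(z)\geq J(z)-J(\lambda)\geq0.
\end{equation*}
By~\eqref{eq:KL}, Lemma~\ref{lem:duality} applies with $a=-\ln q$ and $b=\ln W$. In view of~\eqref{eq:W}, its conclusion is~\eqref{eq:UB}.

It remains to check that $q_{\lambda,\mu}$ is admissible.
With $r=\mu+\lambda$, we have $1/(1-q_{\lambda,\mu})=1+r(e^{1+\gamma}+2r)/(1+r)$, so $q_{\lambda,\mu}\in(0,1)$ when $r>0$.
When $r=0$, the input is constant and $q_{0,0}=0$, so both sides of~\eqref{eq:UB} are $0$.\qed

\section{Comparison between proofs}\label{sec:comp}

The proof in~\cite{CR20} applies Lemma~\ref{lem:duality} to the weights $e^{y\psi(y)-y}/y!$, modified at $y=0$, where $\psi$ is the digamma function.
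It needs three further results:
\begin{enumerate}
    \item The identity $\E[N\psi(N)]=z\ln z+zE_1(z)$, with $0\psi(0)=0$, which gives the KL-gap of these weights. In~\cite{CR19a} it is derived from an expansion of Tricomi's confluent hypergeometric function.
    \item The comparison $e^{y\psi(y)-y}/y!\leq w_y$ for $y\geq1$, imported from~\cite{Che19}, which bounds their normalizing factor.
    \item The monotonicity of $J$, deduced from a tabulated lower bound on $E_1$ and an inequality for the logarithm.
\end{enumerate}
Our proof has no intermediate distribution, and its normalizing factor is exact.
Lemma~\ref{lem:gap} takes the place of the first two items, and the third is read off from~\eqref{eq:J}.
The two routes lead to the same $\delta_\lambda$ because the second difference of $y\psi(y)-y$ is exactly $1/(y+1)$.
In other words, the digamma weights are those for which the step using~\eqref{eq:midpoint} would be an equality.

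\begin{remark}
Lemma~\ref{lem:gap} also identifies the best mass at zero for our test distribution.
It shows that $e^z\Delta(z)$ is increasing, so $\Delta\geq0$ on $[\lambda,\infty)$ if and only if $\Delta(\lambda)\geq0$. This holds if and only if
\begin{equation*}
    \delta\geq\delta^*_\lambda:=\exp\left(e^\lambda(\lambda\ln\lambda-\lambda)-\sum_{y=1}^\infty\ell_y\frac{\lambda^y}{y!}\right).
\end{equation*}
Thus~\eqref{eq:UB} remains true with $\delta^*_\lambda$ in place of $\delta_\lambda$.
For $\lambda>0$, the monotonicity in Lemma~\ref{lem:gap} is strict and gives $\delta^*_\lambda<\delta_\lambda$, so this is a strict improvement of~\eqref{eq:UB}.
For example, $\delta^*_1\approx0.524$ and $\delta_1\approx0.551$.
\end{remark}

\end{document}
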